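# A short proof of the space bounds for inner product filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inner product filter must decide, from short encodings of unit vectors $x,y\in\mathbb R^d$ and without ever erring, whether $\langle x,y\rangle\ge\alpha$ or $\langle x,y\rangle\le\beta$. Pagh and Sivertsen determined the optimal encoding length as $dL\pm O(d)$ bits, where $L=\log_2\frac{\sqrt{1-\beta}}{\alpha-\beta}$. We give a short, self-contained proof. The lower bound consists of one line of algebra and the deletion of one coordinate. It needs no spherical codes, cap areas, gamma function or trigonometry. As in the original result, the upper bound is constructive and the lower bound holds even if one vector is known exactly. The proof also gives a sharper statement: for all $d\geq 1$ and $0\le\beta<\alpha\le1$, the optimal length lies between $(d-1)L-d/2$ and $(d-1)L+7d$.

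## 1 Introduction

A similarity join reports the pairs of vectors whose inner product reaches a threshold $\alpha$. In high dimensions it is expensive just to fetch the vectors of each candidate pair. It therefore pays to keep a short encoding of every vector and discard poor candidates using the encodings alone.

**Deterministic filters.** Pagh and Sivertsen [9] studied filters that keep every pair with inner product at least $\alpha$ and discard every pair with inner product at most $\beta$. They found that the space required is governed by the gap $\alpha-\beta$ measured in units of $\sqrt{1-\beta}$. Throughout, we assume $0\le\beta<\alpha\le1$ and write

$$\rho=\frac{\alpha-\beta}{\sqrt{1-\beta}}\in(0,1],\qquad L=\log_2(1/\rho)\ge0 .$$

**The existing proof.** Most of the work in [9] goes into the lower bound. It estimates a ratio of gamma functions by Stirling's formula, bounds the area of a spherical cap by an integral, and builds a spherical code greedily. It then separates the codewords by a trigonometric calculation, and converts angles back to inner products by a concavity argument for $\arccos$. We know of no simpler proof in the literature. The purpose of this note is to replace these five steps by two elementary ones, and to shorten the analysis of the upper bound as well.

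### 1.1 Our results

Let $\|\cdot\|$ be the Euclidean norm and $\mathbb S^{d-1}$ the unit sphere in $\mathbb R^d$. The problem is that of [9, Definition 2].

**Definition 1.** A solution to $(\alpha,\beta)$-InnerProduct with *space* $\ell$ consists of an encoder $\mathcal E:\mathbb S^{d-1}\to\{0,1\}^\ell$, a decoder $\mathcal D:\{0,1\}^\ell\to\mathbb S^{d-1}$ and a real number $t$. Writing $f=\mathcal D\circ\mathcal E$, we require that all $x,y\in\mathbb S^{d-1}$ satisfy

$$\langle x,y\rangle\ge\alpha\implies\langle f(x),f(y)\rangle\ge t,\qquad \langle x,y\rangle\le\beta\implies\langle f(x),f(y)\rangle<t .$$

**Theorem 2.** *For every $d\ge1$, the $(\alpha,\beta)$-InnerProduct problem has an explicit solution with space $\ell\le(d-1)L+7d$.*

The lower bound allows more general schemes. In a *one-way protocol*, Alice sends a message $\mathcal E(x)\in\{0,1\}^\ell$. Bob knows $y$ exactly and answers by an arbitrary function of $\mathcal E(x)$ and $y$. For all unit vectors $x,y$, he must accept if $\langle x,y\rangle\ge\alpha$ and reject if $\langle x,y\rangle\le\beta$. Any method of deciding from $\mathcal E(x)$ and $\mathcal E(y)$ gives such a protocol, since Bob can encode $y$ himself.

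**Theorem 3.** *For every $d\ge1$, every one-way protocol has $\ell\ge(d-1)(L-\tfrac12)$.*

Theorem 2 implies the upper bound $dL+O(d)$ of [9, Theorem 3]. Theorem 3 gives

$$\ell\ge dL-(L+d/2).$$

For each choice of $\alpha$ and $\beta$, this is the lower bound $dL-O(d)$ of [9, Theorem 4], and the hidden constant is at most $3/2$ once $d\ge L$. The thresholds may also vary with $d$, as long as $L=O(d)$.

No proof can go beyond that range. By Theorem 2, the inequality $\ell\ge dL-Cd$ fails whenever $L>(C+7)d$. So in a statement uniform over all parameters, the coefficient of $L$ has to be $d-1$. The argument in [9, Section 4.2] also arrives at $d-1$, and then absorbs the difference into the $O(d)$ term.

## 2 Further related work

The results below are cited for credit and comparison. The proofs of Theorems 2 and 3 rely on none of them.

**Vector quantization.** The upper bound of [9] rounds to a cubic grid, following Alon and Klartag [2], and numbers the grid points using a binomial coefficient. We keep from [9] the idea of analyzing the filter through Euclidean distances. Our codebook is Fischer's pyramid [6], the set of integer vectors of a given $\ell_1$-norm. Reznik [10] studies sum-preserving rounding to its nonnegative part, and we use the folklore method of rounding partial sums. The integers are written in Golomb's code [7] with a power-of-two modulus, also called the Rice code, so no counting is needed. Albasyoni et al. [1] use a related unary code for rounded unit vectors.

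**Covering the sphere.** Comparing volumes is the standard way to bound covering numbers of a ball [11, Section 4.2]. It is also well known that the exponent for the sphere is $d-1$. See [5, Lemma 33] for a recent proof by cap areas. We pass from the sphere to a ball by projection, a device we regard as folklore.

**Communication complexity.** Brody and Chakrabarti [3, Section 4] bound the deterministic one-way complexity of gap Hamming distance by showing that inputs with the same message form a set of small diameter. We follow that outline. The second test vector in Lemma 5 is the one in [9, Section 4.2], written in an orthonormal basis. Our main contribution is inequality (3), which reads off $\rho$ directly from this vector. Ingber, Courtade and Weissman [8] study a distributional version of filtering, with a lower bound based on spherical isoperimetry.

## 3 Upper bound

Fix an integer $k\ge0$ and put $K=2^kd$. Given a unit vector $x$, rescale it to $v=Kx/\|x\|_1$ and round the partial sums:

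$$n_i=\big\lfloor |v_1|+\dots+|v_i|\big\rfloor,\qquad z_i=\sigma_i\,(n_i-n_{i-1}),\qquad f(x)=z/\|z\| .$$

Here $n_0=0$, and $\sigma_i\in\{-1,1\}$ is the sign of $x_i$, with zero counted as positive. The $n_i$ are nondecreasing and $n_d=K$. Moreover, $z_i-v_i$ is a difference of two fractional parts. Hence

$$\|z\|_1=\|v\|_1=K\qquad\text{and}\qquad |z_i-v_i|<1\ \text{ for all } i. \tag{1}$$

The string $\mathcal E(x)$ begins with the $d$ signs. Then, for each $i<d$, divide $|z_i|$ by $2^k$. Write the quotient as that many ones followed by a zero, and write the remainder in $k$ bits. The quotients sum to at most $K/2^k=d$, so we use at most $2d+(d-1)(k+1)$ bits. Pad with zeros to length

$$\ell=(d-1)k+3d. \tag{2}$$

The decoder reads from left to right, recovers $|z_d|$ from $\|z\|_1=K$, and returns $f(x)$. Strings that encode no vector are decoded arbitrarily. Both maps take $O(d)$ operations on real numbers, besides reading or writing the string.

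**Lemma 4.** *Every unit vector $x$ satisfies $\|f(x)-x\|<2^{-k}$.*

*Proof.* By (1) we have $\|z-v\|^2<d$, and Cauchy–Schwarz gives $\|z\|,\|v\|\ge K/\sqrt d$. Since $x=v/\|v\|$,

$$\|f(x)-x\|^2=\frac{2\|z\|\|v\|-2\langle z,v\rangle}{\|z\|\|v\|}\le\frac{\|z-v\|^2}{\|z\|\|v\|}<\frac{d^2}{K^2}=4^{-k}. \qquad\blacksquare$$

*Proof of Theorem 2.* Unit vectors satisfy $\|x-y\|^2=2-2\langle x,y\rangle$. So the task is to separate distances at most $r=\sqrt{2-2\alpha}$ from distances at least $R=\sqrt{2-2\beta}$. The gap is

$$R-r=\frac{2(\alpha-\beta)}{R+r}\ge\frac{\alpha-\beta}{R}=\frac{\rho}{\sqrt2}.$$

Take $k=\lceil L\rceil+3$, so that $2^{-k}\le\rho/8\le(R-r)/4$. By Lemma 4 and the triangle inequality, $f$ changes every distance by less than $(R-r)/2$. The two cases therefore stay strictly on their own sides of $(R+r)/2$, and the threshold $t=1-(R+r)^2/8$ separates them. By (2), the space is at most $(d-1)(L+4)+3d\le(d-1)L+7d$. $\blacksquare$

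## 4 Lower bound

Theorem 3 is trivial for $d=1$. Let $d\ge2$, and fix a one-way protocol with encoder $\mathcal E$.

### 4.1 Preliminaries

Two choices of Bob's input suffice to show that vectors sharing a message are close.

**Lemma 5.** *If $\mathcal E(x)=\mathcal E(x')$, then $\|x-x'\|<\sqrt2\,\rho$.*

*Proof.* Bob gives the same answers for $x$ and $x'$, so every unit vector $y$ with $\langle x,y\rangle\le\beta$ has $\langle x',y\rangle<\alpha$. Let $c=\langle x,x'\rangle$. The choice $y=x'$ shows that $c>\beta$.

Now write $x'=cx+\sqrt{1-c^2}\,u$ with $u$ a unit vector orthogonal to $x$, and choose $y=\beta x+\sqrt{1-\beta^2}\,u$. This is a unit vector with $\langle x,y\rangle=\beta$. Put $g=\sqrt{(1-\beta)(1-c)}$. From $c>\beta$ we get both $\sqrt{(1+\beta)(1+c)}\ge1+\beta$ and $g\ge1-c$. Using these in turn,

$$\alpha>\langle x',y\rangle=\beta c+g\sqrt{(1+\beta)(1+c)}\ \ge\ \beta(c+g)+g\ \ge\ \beta+g. \tag{3}$$

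Hence $\|x-x'\|=\sqrt{2(1-c)}=\sqrt2\,g/\sqrt{1-\beta}<\sqrt2\,\rho$. $\blacksquare$

### 4.2 Space complexity

*Proof of Theorem 3.* For each message that Alice uses, pick one vector with that message. By Lemma 5, the balls of radius $\sqrt2\,\rho$ around these at most $2^\ell$ vectors cover $\mathbb S^{d-1}$.

Delete the last coordinate. The sphere becomes the solid unit ball of $\mathbb R^{d-1}$, and each covering ball becomes a ball of the same radius in $\mathbb R^{d-1}$. Volume there scales as the $(d-1)$-th power of the radius, so

$$2^\ell\,(\sqrt2\,\rho)^{d-1}\ge1 .$$

Taking logarithms gives $\ell\ge(d-1)(L-\tfrac12)$. $\blacksquare$

Only balls are measured in this argument, so $\mathcal E$ need not be measurable.

## 5 Conclusion

Both bounds express the same fact: a filter works if it locates each vector to within a small constant times $\rho$, and only if it locates each vector to within $\sqrt2\,\rho$. On a sphere of dimension $d-1$ this costs $(d-1)\log_2(1/\rho)\pm O(d)$ bits, uniformly in the thresholds.

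The linear term in Theorem 2 cannot be dropped. The isodiametric inequality [4, Section 2.2] says that a compact subset of $\mathbb R^n$ of diameter at most $D$ has no more volume than a ball of radius $D/2$. Apply it to the closures of the projected sets $\mathcal E^{-1}(w)$, for $w\in\{0,1\}^\ell$. This halves the radius in Section 4.2 and gives $\ell\ge(d-1)(L+\tfrac12)$. We have not tried to find the best constant in the linear term.

## References

1. A. Albasyoni, M. Safaryan, L. Condat and P. Richtárik. Optimal gradient compression for distributed and federated learning. arXiv:2010.03246, 2020.
2. N. Alon and B. Klartag. Optimal compression of approximate inner products and dimension reduction. In *FOCS*, pages 639–650, 2017.
3. J. Brody and A. Chakrabarti. A multi-round communication lower bound for gap Hamming and some consequences. In *CCC*, 2009. arXiv:0902.2399.
4. L. C. Evans and R. F. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.
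5. Y. Filmus, S. Moran and E. Nesterova. Optimal reconstruction from linear queries. arXiv:2605.19625, 2026.
6. T. R. Fischer. A pyramid vector quantizer. *IEEE Transactions on Information Theory*, 32(4):568–583, 1986.
7. S. W. Golomb. Run-length encodings. *IEEE Transactions on Information Theory*, 12(3):399–401, 1966.
8. A. Ingber, T. Courtade and T. Weissman. Compression for quadratic similarity queries. arXiv:1307.6609, 2013.
9. R. Pagh and J. Sivertsen. The space complexity of inner product filters. In *ICDT*, 2020. arXiv:1909.10766.
10. Y. A. Reznik. Quantization of discrete probability distributions. arXiv:1008.3597, 2010.
11. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
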